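# What Can Be Learned in Matching Markets with Indifference? A Classification of Ordinal Solution Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform can learn a weakly stable matching with $O(NK\log T/\Delta^2)$ unstable rounds even when players have unknown ties. Here $N$ and $K$ count players and arms, $T$ is the horizon, and $\Delta$ is the smallest non-zero preference gap. Platforms often want something else, such as an efficient matching or one particular stable matching. For a fixed centralized market with known horizon, we determine the optimal dependence on $T$, up to logarithmic factors, for every target that depends only on the players' rankings.

Each target has a combinatorial *depth* $d\in\{2,3,\dots,\infty\}$. The number of rounds that miss it can be kept to $O(NK\,T^{1/d}\log T/\Delta^2)$, and the exponent $1/d$ is optimal. If $d$ is finite, no bound polynomial in $\log T$ and $1/\Delta$ exists. A second parameter $d^*$ governs near-ties: for non-trivial targets, the minimax cumulative distance from the target is $\tilde\Theta(T^{1/(2-2^{1-d^*})})$. Every value of each parameter occurs.

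Stability and Pareto optimality each have infinite depth, but efficient stability has depth two already in a $2\times2$ market. With strict arm rankings and $K>N$, some single-valued stable rule has infinite depth if and only if the rankings are acyclic in Ergin's sense.

## 1 Introduction

In a two-sided matching market (Gale & Shapley, 1962), participants often discover their preferences only by being matched. The bandit model of this process treats one side as players and the other as arms (Das & Kamenica, 2005; Liu et al., 2020).

Indifference is a basic obstacle in this model, because no amount of data shows that two arms are exactly tied. An algorithm that waits for all comparisons to be resolved never stops exploring. One that explores on a fixed schedule pays a term exponential in a power of $1/\Delta$ (Basu et al., 2021).

Kong et al. (2025) overcame this obstacle for weak stability. Their AE-AGS algorithm lets each player rotate among the arms that propose to her. If these arms are tied, the rotation is stable. If they are not, the rotation reveals the difference.

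Weak stability is a permissive target, and with ties a weakly stable matching can be needlessly bad for the players (Erdil & Ergin, 2008). We therefore ask which targets allow exploration at no cost, and what can be achieved for the others. We answer both questions for all ordinal targets.

- **Exact ties (Theorem 4.1).** Start from the correct matchings. Repeatedly delete those whose correctness rests on a tie that the surviving matchings cannot test. If some matching always survives, the bound of Kong et al. holds for the target. If the process can first run out at step $d$, the optimal coefficient of $1/\Delta^2$ is $\tilde\Theta(T^{1/d})$.
- **Near-ties (Theorem 5.1).** A multi-scale version of this process determines the gap-free rate. For non-trivial targets, the possible rates are exactly $T^{2/3},T^{4/7},T^{8/15},\dots$ and $T^{1/2}$, up to logarithms.
- **Standard targets (Section 6).** We compute the depths of several classical concepts and of all single-valued rules. In markets with cyclic strict arm rankings and $K>N$, a platform can learn *some* stable matching at the logarithmic rate, but it cannot prescribe which one.

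**Table 1.** Rates under indifference. A $\tilde\Theta$ entry for mistakes describes the best coefficient of $1/\Delta^2$ valid for all instances. It hides logarithms and market-dependent constants.

| Target | Mistakes | Gap-free distance |
|---|---|---|
| Weak stability (Kong et al., 2025) | $O(NK\log T/\Delta^2)$ | |
| Any target with $d=\infty$ | $O(NK\log T/\Delta^2)$ | |
| Any target with $d<\infty$ | $\tilde\Theta(T^{1/d}/\Delta^2)$ | |
| Any non-trivial target | | $\tilde\Theta(T^{1/(2-2^{1-d^*})})$ |
| Pareto optimality | $O(NK\log T/\Delta^2)$ | |
| Efficient stability, market of Example 3.1 | $\tilde\Theta(\sqrt T/\Delta^2)$ | |
| Any stable rule; cyclic strict arm rankings, $K>N$ | $\tilde\Theta(\sqrt T/\Delta^2)$ | $\tilde\Theta(T^{2/3})$ |

## 2 Related Work

For strict preferences, Zhang et al. (2022) and Kong & Li (2023) learn the player-optimal stable matching with logarithmic regret. Basu (2025) and Athanasopoulos et al. (2026) count the rounds that miss a stable or an optimal stable matching, which is the loss we use. Jagadeesan et al. (2021) bound a gap-free measure of instability through optimism, and Lin (2025) studies housing markets.

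With ties, Kong et al. (2025) give the first bound polynomial in $\log T$ and an unknown $1/\Delta$. Lin et al. (2024) prove a trade-off between regret on strict instances and approximate regret on tied ones. Each of these works treats particular targets.

Several general theories are related. Degenne & Koolen (2019) study fixed-confidence identification with several correct answers. Finite partial monitoring games have four possible rates (Bartók et al., 2014), while games with infinitely many outcomes have more (Lattimore, 2022). The decision-estimation coefficient (Foster et al., 2021) bounds regret through a variational problem. For ordinal targets we obtain the exponents explicitly.

Our two families of exponents, and the time grids that attain them, come from batched bandits (Perchet et al., 2016; Gao et al., 2019). In that literature, the number of batches is a constraint on the learner. Our learner is fully adaptive, and the target itself produces the same exponents.

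## 3 Problem Setting

There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, with $N\le K$. Each *pair* $e=(i,j)$ has an unknown value $\mu_e\in(0,1]$. The arms' rankings are fixed and known.

Let $\mathcal M$ be the set of non-empty one-to-one matchings, viewed as sets of pairs. For $F\subseteq\mathcal M$, let $E(F)$ be the set of pairs used by members of $F$. Sections 4 and 5 hold for any family $\mathcal M$ of non-empty sets that together contain all pairs, so they also cover capacities.

The horizon $T\ge4$ is known. In round $t$, a possibly randomized platform chooses $A(t)\in\mathcal M$. For each $e\in A(t)$, it observes an independent 1-subgaussian reward with mean $\mu_e$. Our lower bounds use Gaussian rewards of variance one. Let $\Delta=\Delta(\mu)$ be the smallest non-zero difference between two values of one player, with $\Delta=1$ if there is none.

A *profile* gives each player a ranking of the arms, with ties allowed. Being unmatched is worse than any arm. A real matrix $s$ *represents* the profile $R(s)$ that it induces. We use three notions.

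- $R'$ *refines* $R$ if every strict comparison of $R$ holds in $R'$.
- Two profiles *agree on* a set $E$ if they make the same comparison between any two pairs of $E$ that belong to one player.
- $R*P$ is the profile obtained by breaking the ties of $R$ according to $P$.

These definitions give the following fact.

$$\text{If $R,P$ agree on $E$ and $P'$ refines $P$, then $R*P'$ refines $R$ and agrees with $P'$ on $E$.}\tag{1}$$

A *solution concept*, or target, $G$ assigns to each profile a non-empty set $G(R)\subseteq\mathcal M$ of correct matchings. Its *closure* is $\bar G(R)=\bigcup\{G(R'):R'\text{ refines }R\}$, and $G$ is *closed* if $G=\bar G$. An example is (weak) stability, which requires that no player and arm strictly prefer each other to their partners.

We measure a policy by its mistakes and by its distance from the target:

$$Mis(T;\mu)=\mathbb E\sum_{t=1}^T\mathbb 1\{A(t)\notin G(R(\mu))\},\qquad Dist(T;\mu)=\mathbb E\sum_{t=1}^T\ell(A(t);\mu),$$

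$$\ell(m;\mu)=\min\big\{1,\ \inf\{\|s-\mu\|_\infty: m\in G(R(s))\}\big\}.$$

For stability, $Mis$ is the number of unstable rounds, which upper bounds each player's stable regret in Kong et al. (2025). When everyone is matched, $\ell$ is half the largest gain a player has from blocking. Our lower bounds concern $Mis$ and $Dist$, and make no claim about individual regret.

**Example 3.1.** Call a stable matching *efficient* if no other stable matching Pareto dominates it for the players. Take two players and two arms, both of which prefer $p_1$, and let

$$p_1:\ a_1=a_2,\qquad p_2:\ a_2\succ a_1.$$

The only efficient stable matching is $m=\{(p_1,a_1),(p_2,a_2)\}$. It becomes unstable if $p_1$ slightly prefers $a_2$. Playing $m$ never tests this possibility.

Both of our algorithms use a grid. For $S\ge1$, an integer $L\ge2$ and $q\ge1$, the *$(S,L,q)$-grid* is

$$\theta(L,q)=\Big(\sum_{l=0}^{L-1}(q/2)^l\Big)^{-1},\qquad B=S^{\theta(L,q)},\qquad n_0=1,\qquad n_k=B\,n_{k-1}^{q/2}.$$

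It is non-decreasing and ends at $n_L=S$. Note that $\theta(L,2)=1/L$ and $\theta(L,1)=1/(2-2^{1-L})$.

## 4 Algorithm in the Gap-Dependent Setting

**Definition 4.1 (Depth).** For a profile $R$, put $F_0(R)=\mathcal M$. For $k\ge1$, put $E_k(R)=E(F_{k-1}(R))$ and

$$F_k(R)=\bigcap\{G(R'):\ R'\text{ refines }R\text{ and agrees with }R\text{ on }E_k(R)\}.$$

The *depth* $d(G)$ is the least $k$ such that $F_k(R)=\emptyset$ for some $R$. It is $\infty$ if there is no such $k$.

Thus $F_k$ consists of the matchings whose correctness can be checked by playing $F_{k-1}$. Since $F_1(R)=G(R)$, the depth is at least two. The sets $F_k$ and $E_k$ decrease with $k$, by induction, because a smaller $E_k$ admits more profiles $R'$. If $d(G)=\infty$, the sets $F_k(R)$ settle at a non-empty set $F_\infty(R)$.

Let $T_e$ and $\hat\mu_e$ be the sample count and empirical mean of pair $e$, and let $w(n)=\sqrt{6\log T/n}$. The *interval* of $e$ is $[\hat\mu_e-w(T_e),\hat\mu_e+w(T_e)]$, or the whole line if $T_e=0$.

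**Algorithm 1** (input: $G$, $T$, $q\ge2$). Let $d=d(G)$. If $d<\infty$, use the $(T,d,q)$-grid. Start with the profile $R$ in which every player is indifferent among all arms. In each round:

1. While some indifference class of $R$ divides into two non-empty parts, with every interval of the first strictly above every interval of the second, split the class accordingly.
2. If two pairs tied in $R$ still have disjoint intervals, declare a *conflict* and set $F=\mathcal M$.
3. If there is no conflict and $d=\infty$, set $F=F_\infty(R)$.
4. If there is no conflict and $d<\infty$, find the least $k\in\{1,\dots,d\}$ such that some $e\in E_k(R)$ has $T_e<n_k$. Set $F=F_{k-1}(R)$.
5. Choose a least-sampled pair of $E(F)$, called the *probe*. Play a member of $F$ containing it.

Step 4 always succeeds, because $E_d(R)\ne\emptyset$ and $n_d=T$.

### 4.1 Theoretical Results

**Theorem 4.1.** *Let $G$ have depth $d$, let $q\ge2$, and write $Q=|\mathcal M|$.*

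*(a) If $d=\infty$, Algorithm 1 satisfies, for every $\mu$,*
$$Mis(T;\mu)\le 96NK\log T/\Delta^2+2NK.$$

*(b) If $d<\infty$, Algorithm 1 satisfies, for every $\mu$,*
$$Mis(T;\mu)=O_q\big(NK\,T^{\theta(d,q)}(\log T)^{q/2}/\Delta^q\big).$$

*(c) If $d<\infty$, there is $c>0$, depending only on the market, $G$ and $q$, such that for $T\ge Q$ every policy has an instance with*
$$Mis(T;\mu)\ge c\,T^{\theta(d,q)}/\Delta^q.$$

*(d) If $d=2$, there is a fixed instance $\rho$ with the following property. Any policy with $Mis(T;\rho)\le b$, where $1\le b\le T/(3Q^2)$, has $Mis(T;\mu)\ge T/(2Q^2)$ on an instance with $\Delta=\Theta(b^{-1/2})$.*

The proof is in Appendix A. Taking $q=2$ gives the exponent $1/d$. Since $\theta(d,q)>0$ for every $q$, a target admits a bound polynomial in $\log T$ and $1/\Delta$ if and only if its depth is infinite. In that case it admits the AE-AGS bound.

Part (d) shows that exponential terms, of the kind appearing in Basu et al. (2021), are necessary at depth two. A policy with $O(\log^rT)$ mistakes on $\rho$ makes $\exp(\Omega(\Delta^{-2/r}))$ mistakes on nearby instances.

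## 5 Gap-Free Setting

When arms are close but not exactly tied, $\Delta$ is tiny and Theorem 4.1 says little. The distance $Dist$ remains meaningful, but it needs a different analysis. Algorithm 1 explores everything once it detects a small gap, which is too expensive under $Dist$. The platform must now keep acting while finer differences come into view.

**Definition 5.1 (Chain depth).** A *chain* is a sequence of profiles $R_1,R_2,\dots$, each refining the previous one. Given a chain, put $H_0=\mathcal M$ and $D_k=E(H_{k-1})$. Call a chain $R'_1,\dots,R'_k$ *$k$-consistent* if $R'_l$ agrees with $R_l$ on $D_l$ for all $l\le k$. Put

$$H_k=\bigcap\{\bar G(R'_k):\ R'_1,\dots,R'_k\text{ is $k$-consistent}\}.$$

The *chain depth* $d^*(G)$ is the least $k$ such that $H_k=\emptyset$ for some chain. It is $\infty$ if there is no such $k$.

Here $R_k$ describes the preferences at the $k$-th level of resolution, and the platform sees it only on $D_k$. The set $H_k$ depends only on what has been seen, namely the restrictions of $R_l$ to $D_l$ for $l\le k$. Since $H_1=\bar G(R_1)$, we have $d^*\ge2$.

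**Algorithm 2** (input: $G$, $T$). Let $L=d^*(G)$ if this is finite, and $L=1+\lceil\log_2\log_2T\rceil$ otherwise. Use the $(T,L,1)$-grid. Let $H_0=\mathcal M$ and let $P_0$ tie all arms. For $k=1,\dots,L-1$:

1. Choose at most $NK$ members of $H_{k-1}$ that cover $D_k=E(H_{k-1})$. Play each $\lceil n_k\rceil$ times.
2. Restrict $P_{k-1}$ to $D_k$. Sort each indifference class by empirical mean, and cut it wherever consecutive means differ by more than $2w(n_k)$. Call the result $P_k$.
3. Compute $H_k$ from the observed restrictions $P_1,\dots,P_k$.

In phase $L$, play any member of $H_{L-1}$ in all remaining rounds. The algorithm stops after round $T$. If a step is ever undefined, it plays arbitrarily from then on.

### 5.1 Theoretical Results and Discussions

Call $G$ *trivial* if one matching belongs to $\bar G(R)$ for every $R$. Playing that matching gives distance zero.

**Theorem 5.1.** *Let $G$ have chain depth $d^*$, let $T\ge|\mathcal M|$, and put $V(T)=\inf_{\rm policy}\sup_\mu Dist(T;\mu)$. There is $c>0$, depending only on the market and $G$, for which the following hold.*

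*(a) If $d^*<\infty$ and $\theta=1/(2-2^{1-d^*})$, then*
$$c\,T^{\theta}\le V(T)\le O\big(d^*NK^2\,T^{\theta}\sqrt{\log T}\big).$$

*(b) If $d^*=\infty$ and $G$ is non-trivial, then*
$$c\sqrt T\le V(T)\le O\big(NK^2\sqrt{T\log T}\,\log\log T\big).$$

*Algorithm 2 attains both upper bounds.*

The proof is in Appendix B. The next result, proved in Appendix C, shows that every rate occurs and that two parameters are needed.

**Proposition 5.2.** *Every closed concept satisfies $d^*\le d$. For each integer $r\ge2$, some closed concept has $d=d^*=r$. Some closed concept has $d=\infty$ and $d^*=2$.*

The last concept has logarithmically many mistakes on every instance, yet its gap-free rate is $T^{2/3}$. Near-ties can therefore be strictly harder than exact ties.

The upper bounds have coefficients polynomial in $N$ and $K$, apart from the displayed factor $d^*$. Computing $F_k$ or $H_k$ for an arbitrary concept may take exponential time.

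## 6 Applications

Here $\mathcal M$ consists of the one-to-one matchings. The proofs are in Appendix C.

Following Maskin (1999), call $G$ *monotone* if $m\in G(R(s))$ remains true when entries of $s$ outside $m$ are lowered.

**Proposition 6.1.** *(a) Every closed monotone concept, including weak stability, has $d=d^*=\infty$. (b) Pareto optimality for the players has $d=\infty$. (c) Efficient stability has $d=2$ in the market of Example 3.1.*

Part (a) recovers the centralized bound of Kong et al. (2025). Part (b) shows that exact Pareto optimality can be learned at the same rate, although it depends on which ties are exact.

A *rule* $f$ maps each strict profile to one matching. It defines the closed concept $G_f(R)=\{f(P):P\text{ is a strict refinement of }R\}$, which accepts every way of breaking the players' ties.

Call $f$ *transparent* if it has the following property. Whenever swapping two adjacent arms in one player's ranking changes the outcome, that player holds one of the two arms before the swap and the other after it.

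**Theorem 6.2.** *If $f$ is transparent, then $d(G_f)=d^*(G_f)=\infty$. Otherwise both depths equal two. A strategy-proof rule is transparent if and only if it is non-bossy.*

Strategy-proof means that no player gains by misreporting. Non-bossy means that no player can change the outcome while keeping her own assignment (Satterthwaite & Sonnenschein, 1981). Serial dictatorship and top trading cycles have both properties (Pápai, 2000).

An *Ergin cycle* consists of distinct players $x,y,z$ and distinct arms $a,b$ with $y\succ_a z\succ_a x\succ_b y$. A rule is *stable* if all of its outcomes are stable.

**Theorem 6.3.** *Suppose that arm rankings are strict and $K>N$. If there is no Ergin cycle, the player-proposing Gale–Shapley rule has $d=d^*=\infty$. If there is one, every stable rule has $d=d^*=2$.*

The negative part covers the player-optimal rule, the arm-optimal rule and every other single-valued selection. It builds on the three-player cycle of Ergin (2002). Liu et al. (2020) used such a cycle to show that one particular algorithm misses the player-optimal matching. There is no conflict with Kong & Li (2023), whose guarantee excludes instances with ties.

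## 7 Conclusion

We determined the optimal growth in $T$, up to logarithms, for learning any ordinal target under indifference in a fixed centralized market. The cost-free exploration of Kong et al. (2025), formalized as infinite depth, is both necessary and sufficient for a bound polynomial in $\log T$ and $1/\Delta$. When it is unavailable, the depth gives the exact exponent. The optimal dependence on $N$ and $K$ for a given target, and the complexity of computing the depths, remain open.

## A Proof of Theorem 4.1

Let $\mathcal E$ be the event that, for every pair $e$ and every $n\le T$, the mean of the first $n$ rewards of $e$ is within $w(n)$ of $\mu_e$. By Lemma D.1, $\mathcal E$ fails with probability at most $2NK/T^2$. Its failure therefore adds at most $2NK/T\le NK$ to either loss. All upper bounds below are argued on $\mathcal E$.

**Parts (a) and (b).** Put $n^*=\lfloor96\log T/\Delta^2\rfloor+1$, so that $4w(n^*)<\Delta$. Every interval contains its true value. Hence every split is correct, and $R(\mu)$ always refines $R$. Moreover:

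> (†) If two pairs of one player have different values and at least $n^*$ samples each, their intervals are disjoint.

We bound the probe's count in a round with a mistake.

*There is a conflict.* Some class of $R$ then contains two different values. If every pair had at least $n^*$ samples, (†) would separate the pairs of highest value in that class from the rest, and Step 1 would have split it. So the probe has count below $n^*$.

*There is no conflict and $d=\infty$.* Some member of $F_\infty(R)$ is incorrect. Hence $R(\mu)$ disagrees with $R$ on $E(F_\infty(R))$, and this set contains two pairs that are tied in $R$ but have different values. Their intervals meet, so by (†) one of them has count below $n^*$. The same then holds for the probe.

*There is no conflict and $d<\infty$.* Let $k$ be the index in Step 4, so that the probe has count below $n_k$. If $k=1$, this bound is $B$. If $k\ge2$, the mistake shows that $R(\mu)$ disagrees with $R$ on $E_{k-1}(R)$. As before, some pair in that set has count below $n^*$. By minimality of $k$, its count is at least $n_{k-1}$. Hence $n_k=Bn_{k-1}^{q/2}\le B(n^*)^{q/2}$.

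The probe's count increases whenever it is probed. There are thus at most $NKn^*$ mistakes if $d=\infty$, and at most $NK\lceil B(n^*)^{q/2}\rceil$ otherwise. This proves (a) and (b).

Both lower bounds use the following lemma. Put $\kappa=(2Q^3NK)^{-1/2}$.

**Lemma A.1.** *Let $\mathcal M=S_0\supseteq S_1\supseteq\dots\supseteq S_d=\emptyset$, and say that $m$ has level $k$ if $m\in S_{k-1}\setminus S_k$. Let $1=n_0\le n_1\le\dots\le n_d\le T/Q$. Put $\epsilon_k=\kappa/\sqrt{n_k}$ for $0\le k<d$, and $\epsilon_d=0$. Suppose that Gaussian instances $\mu$ and $(\mu^m)_{m\in\mathcal M}$ satisfy*

$$|\mu^m_e-\mu_e|\le\epsilon_l\qquad\text{for all } m,\ \ 1\le l\le d,\ \ e\in E(S_{l-1}).\tag{2}$$

*Then, for every policy, some matching $m$ is played at least $n_k/(2Q)$ times in expectation under $\mu^m$, where $k$ is its level.*

*Proof.* Give each matching of level $k$ the quota $\lceil n_k\rceil$. Let $\tau$ be the first round in which a matching reaches its quota. While no quota has been reached, fewer than $Qn_d\le T$ rounds have been played. Hence $\tau\le T$.

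Choose $m$ so that the event $Z=\{m\text{ reaches its quota at }\tau\}$ has probability at least $1/Q$ under $\mu$. Up to round $\tau$, a matching of level $l$ is played at most $2n_l$ times. It contains at most $NK$ pairs, all in $E(S_{l-1})$. By (2) and Lemma D.2, the divergence between the histories up to $\tau$ under $\mu$ and $\mu^m$ is at most

$$Q\max_l\big(2n_l\cdot NK\epsilon_l^2/2\big)\le QNK\kappa^2=\frac1{2Q^2}.$$

Their total variation distance is therefore at most $1/(2Q)$. So $Z$ has probability at least $1/(2Q)$ under $\mu^m$. ∎

**Part (c).** Choose $R$ with $F_d(R)=\emptyset$, set $S_k=F_k(R)$, and let $\rho\in(0,1)^{N\times K}$ represent $R$.

If $m$ has level $k$, some refinement $R^m$ of $R$ agrees with $R$ on $E_k(R)$ and has $m\notin G(R^m)$. By Lemma D.3, it has a representation $\rho^m$ equal to $\rho$ on $E_k(R)$. Let $g=\min_m\Delta(\rho^m)$. None of these choices depends on $T$. Put

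$$\mu=\rho,\qquad \mu^m=(1-\epsilon_{k-1})\rho+\epsilon_{k-1}\rho^m .$$

A tie of $R^m$ is a tie of $R$, and a strict comparison of $R^m$ holds weakly in $R$. Hence $R(\mu^m)=R^m$ and $\Delta(\mu^m)\ge g\epsilon_{k-1}$.

For $l\ge k$, the instances $\mu$ and $\mu^m$ coincide on $E_l(R)\subseteq E_k(R)$. For $l<k$, they differ by at most $\epsilon_{k-1}\le\epsilon_l$ everywhere. So (2) holds.

Apply Lemma A.1 with the $(T/Q,d,q)$-grid. The matching $m$ it provides is incorrect under $\mu^m$. Therefore

$$\Delta(\mu^m)^q\,Mis(T;\mu^m)\ge\frac{(g\kappa)^q}{2Q}\cdot\frac{n_k}{n_{k-1}^{q/2}}=\frac{(g\kappa)^q}{2Q}\,(T/Q)^{\theta(d,q)}.$$

**Part (d).** Use the same construction with $n_1=3Qb$ and $n_2=T/Q$. If $m$ has level one, then $\mu^m=\rho$, because $E_1(R)$ contains all pairs. Lemma A.1 would then give $Mis(T;\rho)\ge3b/2$, contrary to the assumption.

So $m$ has level two, and $Mis(T;\mu^m)\ge T/(2Q^2)$. Since $m\in G(R)\setminus G(R^m)$, the profile $R^m$ breaks a tie of $R$. Hence $g\epsilon_1\le\Delta(\mu^m)\le\epsilon_1=\kappa/\sqrt{3Qb}$. ∎

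## B Proof of Theorem 5.1

**Lemma B.1.** *Along any chain, the sets $H_k$ and $D_k$ decrease, and every $k$-consistent chain extends to a $(k+1)$-consistent chain.*

*Proof.* Clearly $H_1\subseteq H_0$. Suppose $H_k\subseteq H_{k-1}$, so that $D_{k+1}\subseteq D_k$. Extend a $k$-consistent chain by $R'_{k+1}=R'_k*R_{k+1}$. By (1), this profile agrees with $R_{k+1}$ on $D_k$, and hence on $D_{k+1}$. Thus $H_{k+1}\subseteq\bar G(R'_{k+1})\subseteq\bar G(R'_k)$. Intersecting over all $k$-consistent chains gives $H_{k+1}\subseteq H_k$. ∎

**Upper bounds.** We show by induction that $P_1,\dots,P_k$ are the restrictions of a chain whose last profile is represented by a matrix close to $\mu$. By Lemma B.1 and the choice of $L$, this also shows that every step of the algorithm is defined.

On $\mathcal E$, each cut separates larger true values from smaller ones. Hence every strict comparison of $P_k$ is true.

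Define the *hull* of a class of $P_k$ as the smallest real interval containing its true values. The hulls have three properties.

- The hulls of one player are disjoint, because the strict comparisons of $P_k$ are true.
- Each hull has length at most $2(K-1)w(n_k)+2w(n_k)=2Kw(n_k)$.
- For $k\ge2$, each hull lies inside a hull from phase $k-1$, because classes only shrink.

Form $s^k$ from $\mu$ by moving every value that lies in one of its player's hulls to the midpoint of that hull. This applies also to pairs outside $D_k$. Put $R_k=R(s^k)$.

Two pairs of one player are tied in $R_k$ exactly when their true values are equal or lie in a common hull. Otherwise they are ordered as in $\mu$. So the restriction of $R_k$ to $D_k$ is $P_k$, and for $k\ge2$ the profile $R_k$ refines $R_{k-1}$. This completes the induction.

The chain is consistent with itself, so $H_k\subseteq\bar G(R(s^k))$. By Lemma D.4(a), every $m\in H_k$ satisfies

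$$\ell(m;\mu)\le\|s^k-\mu\|_\infty\le Kw(n_k).$$

The bound $\ell\le Kw(n_k)$ also holds for $k=0$, since $\ell\le1$. Phase $k$ lasts at most $2NKn_k$ rounds, so it costs at most

$$2NKn_k\cdot Kw(n_{k-1})=2NK^2B\sqrt{6\log T}.$$

Summing over the $L$ phases proves the upper bound in (a). In (b), we have $\theta(L,1)=\frac12+\frac1{2(2^L-1)}$ and $2^L-1\ge\log_2T$. Hence $B\le\sqrt{2T}$, which gives the stated bound.

**Lower bound in (a).** Write $d=d^*$. Choose a chain with $H_d=\emptyset$, set $S_k=H_k$, and let $\rho_l\in(0,1)^{N\times K}$ represent $R_l$.

If $m$ has level $k$, there is a $k$-consistent chain with $m\notin\bar G(R^m_k)$. Extend it to a $d$-consistent chain by Lemma B.1. By Lemma D.3, each $R^m_l$ has a representation $\rho^m_l$ equal to $\rho_l$ on $D_l$. Let $g=\min_{m,l}\Delta(\rho^m_l)$.

Use the $(T/Q,d,1)$-grid and the numbers $\epsilon_l$ of Lemma A.1. Put $\lambda_1=1-\epsilon_1$ and $\lambda_l=\epsilon_{l-1}-\epsilon_l$ for $2\le l\le d$. These weights are non-negative and sum to one. Define

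$$\mu=\sum_{l=1}^d\lambda_l\rho_l,\qquad \mu^m=\sum_{l=1}^d\lambda_l\rho^m_l .$$

On $D_l$, the first $l$ terms of the two sums coincide, and the remaining weights total $\epsilon_l$. So (2) holds.

A strict comparison of $R^m_k$ holds weakly in $\rho^m_l$ for $l<k$, and with margin at least $g$ for $l\ge k$. It therefore holds in $\mu^m$ with margin at least $g\epsilon_{k-1}$. Lemma D.4(b) gives $\ell(m;\mu^m)\ge g\epsilon_{k-1}/2$. For the matching provided by Lemma A.1,

$$Dist(T;\mu^m)\ge\frac{n_k}{2Q}\cdot\frac{g\kappa}{2\sqrt{n_{k-1}}}=\frac{g\kappa}{4Q}\,(T/Q)^{\theta(d,1)}.$$

**Lower bound in (b).** Since $G$ is non-trivial, each $m$ has a matrix $\rho^m\in(0,1)^{N\times K}$ with $m\notin\bar G(R(\rho^m))$. Let $g=\min_m\Delta(\rho^m)$. Let $\mu$ have all entries equal to $1/2$, and put $\epsilon=\kappa/\sqrt T$ and $\mu^m=(1-\epsilon)\mu+\epsilon\rho^m$.

Some $m$ is played at least $T/Q$ times in expectation under $\mu$. By Lemma D.2, the full histories under $\mu$ and $\mu^m$ are within total variation distance $1/(2Q)$. So $m$ is played at least $T/(2Q)$ times in expectation under $\mu^m$. By Lemma D.4(b), each such play costs at least $g\epsilon/2$. ∎

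## C Proofs of Proposition 5.2 and the Results in Section 6

**Proof of Proposition 5.2.** Let $G$ be closed and take the constant chain $R,R,\dots$. We show by induction that $H_k\subseteq F_k(R)$. The induction hypothesis gives $D_k\subseteq E_k(R)$. If $R'$ refines $R$ and agrees with it on $E_k(R)$, then $R,\dots,R,R'$ is $k$-consistent, so $H_k\subseteq G(R')$. This proves the inclusion, and hence $d^*\le d$.

*Every depth occurs.* Take one player and arms $1,\dots,r+1$. Declare the following arms wrong, and all others correct:

- arm $1$, always;
- arm $k\in\{2,\dots,r\}$, if $\mu_1<\dots<\mu_{k-1}$ and $\mu_{k-1}>\mu_k$;
- arm $r+1$, if $\mu_1<\dots<\mu_r$.

At most one arm besides arm $1$ is wrong, so some arm is correct. A wrong arm stays wrong under refinement, so the concept is closed.

Consider the profile that ties all arms. We claim that $F_k\subseteq\{k+1,\dots,r+1\}$ for $1\le k\le r$. This is clear for $k=1$. For $k\ge2$, the induction hypothesis places arms $1,\dots,k-1$ outside $E_k$. Ranking them in increasing order above the other arms, which stay tied, makes arm $k$ wrong. At $k=r$, ranking them in increasing order below the others also makes arm $r+1$ wrong. So $F_r=\emptyset$ and $d\le r$.

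It remains to show $H_{r-1}\ne\emptyset$ along every chain. There are two cases.

Suppose that for some $l\le r-1$ and $2\le j\le r$, arms $j-1$ and $j$ both lie in $D_l$ and are strictly ordered by $R_l$. That comparison then holds in the last profile of every $(r-1)$-consistent chain. If $j$ is the better arm, $j\in H_{r-1}$. Otherwise $r+1\in H_{r-1}$.

Suppose instead that this never happens. We show by induction that $H_k\supseteq\{k+1,\dots,r+1\}$ for $k\le r-1$. The hypothesis gives $D_k\supseteq\{k,\dots,r+1\}$. So arms $k,\dots,r$ are tied in the last profile of every $k$-consistent chain, which makes arms $k+1,\dots,r+1$ correct.

Hence $r\le d^*\le d\le r$.

*The two depths can differ.* Take one player and three arms. Arm $1$ is always wrong, arm $2$ is wrong exactly when $\mu_1>\mu_2>\mu_3$, and arm $3$ is wrong exactly when $\mu_2>\mu_3>\mu_1$. This concept is closed.

If $R$ does not rank $2$ strictly above $3$, then $F_k(R)=\{2,3\}$ for all $k\ge1$. Otherwise $R$ ranks $2$ strictly above $1$, or $1$ strictly above $3$. In these two cases arm $2$, or arm $3$ respectively, is correct under every refinement. So $d=\infty$.

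Now let $R_1$ tie all arms and let $R_2$ rank $2$ strictly above $3$. Then $D_2=\{2,3\}$, so a consistent chain can place arm $1$ first or last. Hence $H_2=\emptyset$. ∎

**Proof of Proposition 6.1.** (a) We use the standard optimism argument, as in Jagadeesan et al. (2021). Let $u_e$ be the upper end of the interval of $e$, capped at one, and play any $A(t)\in G(R(u))$.

On $\mathcal E$ we have $u\ge\mu$. By monotonicity, $A(t)$ stays correct when the entries outside it are lowered to their true values. So $\ell(A(t);\mu)\le\min\{1,2w(n)\}$, where $n$ is the least count in $A(t)$. Charge the round to a pair attaining this count. The Cauchy–Schwarz inequality then gives $Dist=O(NK+\sqrt{NKT\log T})$.

Theorem 5.1(a) now forces $d^*=\infty$, and Proposition 5.2 gives $d=\infty$. Weak stability is closed because a blocking pair still blocks under any refinement. It is monotone because lowering unused entries creates no blocking pair.

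(b) Fix $R$ and a Pareto optimal matching. Let $F$ consist of all matchings that every player finds exactly as good as this one under $R$.

Let $R'$ refine $R$ and agree with it on $E(F)$. Suppose that $m'$ Pareto dominates some $m\in F$ under $R'$. Then every player weakly prefers $m'$ under $R$, so Pareto optimality gives $m'\in F$. But then every player is indifferent between $m$ and $m'$ under $R'$ too, a contradiction.

Thus $F\subseteq G(R')$ for all such $R'$. By induction, $F\subseteq F_k(R)$ for every $k$.

(c) At the profile of Example 3.1, $F_1=\{m\}$. The refinement in which $p_1$ prefers $a_2$ agrees with that profile on $E(F_1)$ and makes $m$ unstable. So $F_2=\emptyset$. ∎

**Proof of Theorem 6.2.** Suppose that a swap from $P$ to $P'$ violates transparency. Let $R$ be $P$ with the two swapped arms tied. Then $F_1(R)=\{f(P),f(P')\}$, and one of the two tied pairs lies outside $E_2(R)$. So both $P$ and $P'$ agree with $R$ on $E_2(R)$, and

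$$F_2(R)\subseteq\{f(P)\}\cap\{f(P')\}=\emptyset.$$

By Proposition 5.2, both depths equal two.

Now let $f$ be transparent. We first prove:

> (‡) Strict refinements of $R$ that agree on $E(G_f(R))$ have the same outcome under $f$.

Transform one refinement into the other by adjacent swaps, each exchanging two arms that the two refinements order differently. Such arms are tied in $R$, so all intermediate profiles refine $R$. The two pairs involved are never both in $E(G_f(R))$. By transparency, no swap changes the outcome. This proves (‡).

Fix a chain. We prove the following statement by induction on $k$:

> $(I_k)$ For every $k$-consistent chain, if strict profiles $P$ and $P'$ refine $R_k$ and $R'_k$ respectively and agree on $D_k$, then $f(P)=f(P')$.

The statement $(I_1)$ holds because $D_1$ contains all pairs. Assume $(I_k)$. For any strict refinement $P$ of $R_k$, fact (1) lets us take $P'=R'_k*P$. Hence $G_f(R_k)\subseteq G_f(R'_k)$ for every $k$-consistent chain, and so

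$$H_k=G_f(R_k)\neq\emptyset.$$

Let $P,P'$ be as in $(I_{k+1})$, and put $P''=R_k*P'$. By (1), $P''$ agrees with $P'$ on $D_k$, so $f(P'')=f(P')$ by $(I_k)$. Both $P$ and $P''$ refine $R_k$, and they agree on $D_{k+1}=E(G_f(R_k))\subseteq D_k$. By (‡), $f(P)=f(P'')$. This proves $(I_{k+1})$. Thus $d^*=\infty$, and therefore $d=\infty$.

Finally, let $f$ be strategy-proof. If an adjacent swap changes the player's own assignment, her two rankings must order the two assignments differently. These assignments are therefore the swapped arms. So non-bossiness implies transparency.

Conversely, let $f$ be transparent, and suppose that two reports give a player the same assignment. If it is an arm, connect the reports by adjacent swaps that raise this arm to the top of each ranking and then reorder the others. If she is unmatched, use any sequence of adjacent swaps. Strategy-proofness keeps her assignment fixed along the way, so transparency keeps the whole outcome fixed. ∎

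**Proof of Theorem 6.3.** Ergin (2002, Theorem 1) shows that, with strict arm rankings and unit capacities, the player-proposing rule is group strategy-proof if and only if there is no cycle. Group strategy-proofness means that no coalition can misreport so that all its members are weakly better off and one is strictly better off. It implies strategy-proofness and non-bossiness, so Theorem 6.2 gives the first claim.

Now suppose $y\succ_a z\succ_a x\succ_b y$. Since $K>N$, we can choose two further arms $c,h$ and a distinct private arm $a_v$ for each other player $v$. Consider three strict profiles, in which unlisted arms follow in a fixed order.

| | $x$ | $y$ | $z$ | other $v$ |
|---|---|---|---|---|
| $P^1$ | $a,b,c,h$ | $b,a,c,h$ | $a,h,c$ | $a_v,c,h$ |
| $P^2$ | $a,b,c,h$ | $b,a,c,h$ | $h,a,c$ | $a_v,c,h$ |
| $P^3$ | $a,c,b,h$ | $b,a,c,h$ | $h,a,c$ | $a_v,c,h$ |

Take a stable matching for any of these profiles. The $N-1$ arms $a$, $b$ and $a_v$ are occupied, since each is someone's first choice. So at least one of $c,h$ is free, and every player holds a listed arm. In particular, $v$ holds $a_v$, and $x$ or $y$ holds $b$.

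Under $P^1$ and $P^2$, player $z$ cannot hold $a$. If she did, either $y$ would hold $b$ and $(x,b)$ would block, or $x$ would hold $b$ and $(y,a)$ would block. Under $P^1$, player $x$ cannot hold $a$ either, since $(z,a)$ would block.

Let $f$ be a stable rule. Then $f(P^1)$ contains $(x,b)$, $(y,a)$ and $(z,h)$. Suppose that $f$ is transparent. The pair $(z,a)$ is in neither $f(P^1)$ nor $f(P^2)$, so $f(P^2)=f(P^1)$.

This matching is unstable under $P^3$, because $x$ prefers the free arm $c$ to $b$. The swap from $P^2$ to $P^3$ thus changes the outcome, and transparency forces $(x,c)\in f(P^3)$. Then $h$ is free and $(z,h)$ blocks, a contradiction. So $f$ is not transparent, and Theorem 6.2 applies. ∎

## D Technical Lemmas

**Lemma D.1** (Lattimore & Szepesvári, 2020, Corollary 5.5). *The mean of $n$ independent 1-subgaussian variables differs from their common expectation by more than $\varepsilon$ with probability at most $2e^{-n\varepsilon^2/2}$.*

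**Lemma D.2.** *Fix a policy, a stopping time $\tau\le T$, and two unit-variance Gaussian instances $\mu,\mu'$. The laws of the history up to $\tau$ have divergence*

$$\mathrm{KL}=\tfrac12\,\mathbb E_\mu\sum_{t\le\tau}\sum_{e\in A(t)}(\mu_e-\mu'_e)^2,$$

*and their total variation distance is at most $\sqrt{\mathrm{KL}/2}$.*

*Proof.* Apply the chain rule for divergence to the process that observes nothing after $\tau$, and then Pinsker's inequality (Lattimore & Szepesvári, 2020, Chapters 14–15). ∎

**Lemma D.3.** *If $\rho\in(0,1)^{N\times K}$ represents $R$, and $R'$ agrees with $R$ on $E$, then some $\rho'\in(0,1)^{N\times K}$ represents $R'$ and equals $\rho$ on $E$.*

*Proof.* Give each indifference class of $R'$ that meets $E$ the value that $\rho$ takes on this intersection. By agreement, these values are well defined and strictly ordered as in $R'$. Place the remaining classes, in order, in the open intervals between and around them. ∎

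**Lemma D.4.** *(a) If $m\in\bar G(R(s))$, then $\ell(m;\mu)\le\|s-\mu\|_\infty$. (b) If $m\notin\bar G(R)$ and every strict comparison of $R$ holds in $\mu$ with margin at least $\gamma\in(0,1]$, then $\ell(m;\mu)\ge\gamma/2$.*

*Proof.* (a) Let $\rho$ represent a refinement of $R(s)$ under which $m$ is correct. For every $\eta>0$, the matrix $s+\eta\rho$ represents the same refinement. Let $\eta\to0$.

(b) If $\|s-\mu\|_\infty<\gamma/2$, then $R(s)$ refines $R$, so $m\notin G(R(s))$. ∎
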